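\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\Lsc}{\mathcal{L}_{\mathrm{sc}}}
\newcommand{\Llip}{\mathcal{L}_{\mathrm{lip}}}
\newcommand{\Lcvx}{\mathcal{L}_{\mathrm{cvx}}}
\newcommand{\Lreg}{\mathcal{L}_{\mathrm{reg}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\ind}[1]{\mathbf{1}(#1)}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator*{\E}{\mathbf{E}}
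\DeclareMathOperator{\Cov}{\mathbf{Cov}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}

\title{Omnipredictors for Many Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An omnipredictor is trained once, and is then post-processed to compete with a
hypothesis class $\mC$ under any loss from a large family. Gopalan, Kalai,
Reingold, Sharan and Wieder proved that multicalibration yields omnipredictors
for all convex Lipschitz losses, so that a weak agnostic learner for $\mC$ is
enough to learn one. Their algorithm takes time exponential in the number of
labels $l$. For real-valued labels it takes time $\exp(\tO(1/\eps))$ to reach
error $\eps$.

We strengthen their theorem. For any number of labels, multicalibration against
polynomials of degree $O(1/\eps)$ in the prediction already suffices, and this
degree is optimal. With the same weak learner, the running time falls to
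$l^{O(1/\eps)}$. For real-valued labels it falls to $\exp(\tO(\eps^{-1/2}))$.
If the loss is also convex in the label it falls to $\exp(\tO(\eps^{-1/3}))$,
where the best earlier bound was $\exp(\tO(\eps^{-2/3}))$.

We also prove unconditional lower bounds for black-box use of the weak learner.
They rule out time polynomial in $l$ and $1/\eps$ in all of these settings. For
strongly convex losses the bounds match, and the cost is
$l^{\Theta(1/\sqrt{\eps})}$.
\end{abstract}

\section{Introduction}

Many outcomes worth predicting have more than two values. A patient may have one
of a thousand diagnoses, and tomorrow's demand for electricity is a real number.
The people who act on such predictions, by choosing a dose or an amount to
generate, have different costs. It would be useful to serve all of them with
one model.

Omnipredictors, introduced in \cite{GKRSW}, formalize this goal. There is a
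distribution $\D$ over points $\x$ and labels $\y$, and taking the real-valued
action $t$ costs $\ell(\y,t)$. A predictor $f$ maps each point to a distribution
over labels. It is an $(\mL,\mC,\eps)$-omnipredictor if, for each $\ell\in\mL$,
some post-processing of $f$ has expected loss at most $\eps$ more than every
hypothesis in $\mC$. The main theorem of \cite{GKRSW} (Theorem 6.3 for two
labels, Theorem 8.1 for $l$ labels) says that a multicalibrated partition for
$\mC$ gives an omnipredictor for all convex Lipschitz losses. Such a partition
can be found with a weak agnostic learner for $\mC$.

Multicalibration conditions on the whole prediction, which is a vector in $l$
dimensions. As a result, the algorithm of \cite{GKRSW} takes time
$(l/\eps)^{O(l)}$. The binary case is by now well understood. For many labels,
the running times known to us for this problem remain exponential in $l$.

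\subsection{Omnipredictors from low-degree multicalibration}

Scale the actions to $[-1,1]$ and the Lipschitz constant to $1$. Following
\cite{GKSZ}, call $f$ \emph{$(d,\alpha)$-multicalibrated} if
\[
 \Bigl|\E\bigl[w(f(\x))\,c(\x)\,(\ind{\y=j}-f_j(\x))\bigr]\Bigr|\le\alpha
\]
for every label $j$, every $c\in\mC\cup\{1\}$, and every polynomial $w$ of
degree at most $d$ that is bounded by $1$ on the simplex.

\paragraph{Our main result.}
A $(d,\alpha)$-multicalibrated predictor is an omnipredictor for all convex
Lipschitz losses, with error
\[ 2l\alpha+24/d \]
(Theorem \ref{thm:main}). For strongly convex losses the second term is
$O(1/d^2)$. The degree that is needed does not depend on the number of labels.
The predictors of \cite{GKRSW} satisfy our hypothesis for every $d$, and their
theorem is the limit $d\to\infty$. The rate $1/d$ cannot be improved, even for
two labels (Lemma \ref{lem:degree}).

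Degree $d$ can be enforced in time $(l^d/\alpha)^{O(1)}$. So a weak agnostic
learner for $\mC$ gives an omnipredictor in time $l^{O(1/\eps)}$, which is
polynomial in $l$ for each fixed $\eps$. The predictor is deterministic, and the
post-processing is deterministic and independent of the data.

\paragraph{Omnipredictors for real-valued labels.}
Discretizing $[0,1]$ into $1/\eps$ labels would give nothing new. We instead
divide the space of predictions into coarse cells and use polynomials inside each
cell. This halves the power of $1/\eps$ in both of the known bounds for general
loss classes (Theorem \ref{thm:real}).

\paragraph{Limits of weak learning.}
We show that no black-box use of a weak learner achieves polynomial time
(Theorem \ref{thm:lower}). This holds for arbitrary post-processing and needs no
complexity assumption. Table \ref{tab} lists the bounds. They match in two rows.
In the other three a gap in the power of $1/\eps$ remains, and we do not close it.

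\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|l|l}
Labels and losses & Earlier time & This paper & Lower bound\\ \hline
$[l]$, $\mL$ & $(l/\eps)^{O(l)}$ \cite{GKRSW} & $l^{O(1/\eps)}$
 & $l^{\Omega(\eps^{-2/3})}$\\
$[l]$, $\Lsc$ & $(l/\eps)^{O(l)}$ \cite{GKRSW} & $l^{O(\eps^{-1/2})}$
 & $l^{\Omega(\eps^{-1/2})}$\\ \hline
$[0,1]$, $\Llip$ & $\exp\tO(\eps^{-1})$ \cite{GKRSW} & $\exp\tO(\eps^{-1/2})$
 & $\exp\Omega(\eps^{-2/5})$\\
$[0,1]$, $\Lcvx$ & $\exp\tO(\eps^{-2/3})$ \cite{GORSS} & $\exp\tO(\eps^{-1/3})$
 & $\exp\Omega(\eps^{-2/7})$\\
$[0,1]$, $\Lreg$ & $\exp\tO(\eps^{-1})$ \cite{GKRSW} & $\exp\tO(\eps^{-1/4})$
 & $\exp\Omega(\eps^{-1/4})$
\end{tabular}
\caption{All losses are convex and Lipschitz in the action. Those in $\Lsc$ are
strongly convex. Those in $\Llip$ are Lipschitz in the label, and those in
$\Lcvx$ are also convex in it. Those in $\Lreg$ are strongly convex, with a
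derivative that is Lipschitz in the label. The first two lower bounds assume
$l\ge1/\eps$.}
\label{tab}
\end{table}

\subsection{Technical overview}

To show that an action beats every $c\in\mC$, it suffices to put an affine
function of $t$ below each $\ell(j,t)$, so that their average under the
prediction $p$ is flat and lies near the optimal loss. Multicalibration then
transfers the comparison from the predicted labels to the true ones. We need this
\emph{certificate} to be a low-degree function of $p$. The usual best response is
not even continuous in $p$.

\begin{enumerate}
\item {\bf A polynomial best response.} We minimize the predicted loss after
subtracting $\xi t$, for a small random $\xi$. Since the action is a scalar, it
falls below a threshold exactly when $\xi$ is below a linear function of $p$. We
give $\xi$ a polynomial density. The averaged tangents are then \emph{exactly}
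polynomials in $p$, and the only cost is $\E|\xi|=O(1/d)$.

\item {\bf Working inside a cell.} For real labels, $\exp(\tO(M))$ cells
determine every expected loss to within $O(1/M)$. Degree $\tO(M)$ should give
another factor $M$ in accuracy. The obstacle is that a cell controls the values
of the loss but not its derivatives. We therefore build the certificate by a
search that only compares values, and balance two averaged tangents so that
their mean slope is zero.

\item {\bf Hiding a good hypothesis.} For the lower bounds, each point displays
$s$ candidate labels. One hypothesis carries information about the true label,
multiplied by a parity of $s$ hidden signs. Calls to the weak learner do not
detect this information, but a convex loss can use it.
\end{enumerate}

\subsection{Organization of this paper}

Sections \ref{sec:related} and \ref{sec:notation} cover earlier work and
notation. Section \ref{sec:mc} defines multicalibration and certificates. The
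main theorem is in Section \ref{sec:main}, real-valued labels are in Section
\ref{sec:real}, and the lower bounds are in Section \ref{sec:lower}. Section
\ref{sec:algo} gives the learning algorithm, which is standard.

\section{Related work}
\label{sec:related}

\paragraph{Binary labels.}
Multicalibration is due to \cite{HKRR}. The method of exchanging true labels for
predicted ones, which we use in Lemma \ref{lem:cert}, is loss outcome
indistinguishability \cite{GHKRW}. Near-optimal sample complexity is known
\cite{OKK}, including for deterministic predictors \cite{NR}. The number of
oracle calls is studied in \cite{CGKRST}. We do not improve these binary bounds.

\paragraph{Many labels.}
Hu, Tian and Yang \cite{HTY} obtain multi-class omnipredictors from about
$\eps^{-(l+1)}$ samples. Rivkin, Okoroafor and Kim \cite{ROK} show that
$\widetilde\Theta(\eps^{-(l-1)})$ is the right answer for Lipschitz losses and
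fixed $l\ge4$. These papers allow vector-valued actions, and \cite{ROK} also
allows non-convex losses. We keep the scalar actions and convex losses of
\cite{GKRSW}, so their lower bounds do not apply here.

\paragraph{Real-valued labels.}
Gopalan, Okoroafor, Raghavendra, Shetty and Singhal \cite{GORSS} reach time
$\exp(\tO(\eps^{-2/3}))$ for losses that are convex and Lipschitz in the label.
They calibrate a basis for the convex functions, and show that no basis is much
smaller. They do not need convexity in the action, but they need a weak learner
for post-processings of $\mC$. We need convexity in the action, and a weak
learner only for $\mC$. Lu, Roth and Shi \cite{LRS} give polynomial sample
complexity for Lipschitz losses, but not polynomial running time.

\paragraph{Polynomials and smoothing.}
Low-degree multicalibration and its algorithm come from \cite{GKSZ}. The closest
work in technique is that of Gopalan, Hu and Rothblum \cite{GHR}. Building on
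\cite{SSS}, they use Jackson's theorem to test calibration against Lipschitz
functions of linear projections in time $l^{O(1/\alpha)}$. There is no hypothesis
class in their setting, and they name faster multi-class loss minimization as a
motivation. Approximating a $(1/\eps)$-Lipschitz response to within $\eps$ by
that theorem would cost degree $1/\eps^2$. We avoid this by using a Jackson-type
kernel as the noise itself. Random linear perturbations are familiar from
\cite{KV}, and smoothed best responses are used for calibration in \cite{RS,TWWZ}.
Reading a randomized decision tree as a polynomial goes back at least to \cite{NS}.

\paragraph{Lower bounds.}
Our construction draws on three known ideas. These are the orthogonality of
parities, as used for statistical queries \cite{Kearns}; a weak learner that
gives legal but uninformative answers \cite{Freund}; and fixed random labels that
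look like fresh noise \cite{GHR}.

\section{Notation and Preliminaries}
\label{sec:notation}

Let $\D$ be a distribution on $\X\times\Y$, where $\Y=[l]$ with $l\ge2$, or
$\Y=[0,1]$. Let $\mP(\Y)$ be the set of distributions on $\Y$, and write $\mP(l)$
for the simplex. Actions lie in $[-1,1]$, and $\clip$ is the projection onto this
interval. The class $\mC$ consists of functions $\X\to[-1,1]$. For a loss $\ell$
we write
\[
 \ell_\D(h)=\E_\D[\ell(\y,h(\x))],\qquad \ell(p,t)=\E_{\y\sim p}[\ell(\y,t)],
\]
and $\ell'$ is the derivative in $t$. The notation $\tO(A)$ hides powers of
$|\log A|$.

\begin{definition}[\cite{GKRSW}]
A predictor $f:\X\to\mP(\Y)$ is an $(\mL,\mC,\eps)$-omnipredictor if each
$\ell\in\mL$ has a post-processing $k:\mP(\Y)\to[-1,1]$ with
$\ell_\D(k\circ f)\le\ell_\D(c)+\eps$ for all $c\in\mC$.
\end{definition}

\begin{definition}[{\cite[Definition 9.1]{GKRSW}}]
A weak agnostic learner for $\mC$ receives $\beta>0$ and samples $(\x,\y')$ with
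$\y'\in\{0,1\}$. If some $c\in\mC$ has $\Cov[c(\x),\y']\ge\beta$, it returns with
high probability a function $c':\X\to\{0,1\}$ with
$\Cov[c'(\x),\y']\ge\omega(\beta)$, where $0<\omega(\beta)\le\beta$.
\end{definition}

All our upper bounds on time assume such a learner, with running time and
$1/\omega(\beta)$ polynomial in $1/\beta$. We suppress its dependence on the
dimension of $\X$, and the logarithmic dependence on the failure probability.

\subsection{Loss functions}

Let $\mL$ be the class of losses that are convex and $1$-Lipschitz in $t$ for
every label. Fix a constant $\mu\in(0,1/5]$, and let $\Lsc\subseteq\mL$ contain
the losses that are $\mu$-strongly convex in $t$. For $\Y=[0,1]$ we use three
subclasses.
\begin{itemize}
\item $\Llip$ contains the losses in $\mL$ that are $1$-Lipschitz in $y$. This is
the real-valued setting of \cite{GKRSW}.
\item $\Lcvx$ contains the losses in $\Llip$ that are convex in $y$. It includes
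$\phi(y-t)$ for every convex $1$-Lipschitz $\phi$.
\item $\Lreg$ contains the losses in $\Llip\cap\Lsc$ that are differentiable in
$t$, with $\ell'(y,t)$ $1$-Lipschitz in $y$. It includes $(y-t)^2/4$.
\end{itemize}

For $B$-Lipschitz losses and hypotheses bounded by $W$, rescaling multiplies our
errors for $\mL$ by $BW$. The $(B,\eta)$-nice losses of \cite{GKRSW} reduce to this
case at an extra cost $\eta$. Indeed, the convex $B$-Lipschitz loss
$\tilde\ell(y,t)=\inf_u\{\ell(y,u)+B|t-u|\}$ is at most $\ell$. By
\cite[Lemma 3.2]{GKRSW}, clipping $t$ to the interval $I_\ell$ of that paper
gives an action with $\ell$-loss at most $\tilde\ell(y,t)+\eta$.

\subsection{Polynomials}

We use three classical facts \cite{DL,Tre}.
\begin{itemize}
\item[(P1)] A polynomial of degree $d$ bounded by $1$ on $[-1,1]$ is bounded by
$(2r)^d$ on $[-r,r]$, for $r\ge1$.
\item[(P2)] Suppose $F$ is analytic and bounded by $1$ in the ellipse with foci
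$\pm1$ and semi-minor axis $(r-1/r)/2$, where $r>1$. Then its Chebyshev series,
truncated at degree $d$, has error at most $2r^{-d}/(r-1)$ on $[-1,1]$.
\item[(P3)] The uniform distance on $[-1,1]$ from $|z|$ to the polynomials of
degree $d\ge1$ is $\Omega(1/d)$. Dually, there are a finitely supported random
$z\in[-1,1]$ and signs $\chi(z)\in\{\pm1\}$ such that $\E[\chi(z)P(z)]=0$
whenever $\deg P\le d$, and $\E[\chi(z)|z|]=-\Omega(1/d)$.
\end{itemize}
The following form of the Jackson kernel is verified in Appendix \ref{app}.

\begin{lemma}
\label{lem:noise}
For each integer $d\ge1$ there is a symmetric random variable $\xi\in[-1,1]$ with
a density, such that $\E[\xi^2]\le(23/d)^2$ and the distribution function of
$\xi$ is a polynomial of degree at most $d$ on $[-1,1]$.
\end{lemma}

\section{Multicalibration}
\label{sec:mc}

Let $\mK$ be a finite partition of $\mP(l)$ into \emph{cells}. A function on
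$\mP(l)$ belongs to $\mW(d,\mK,R)$ if on each cell it agrees with some polynomial
of degree at most $d$ that is bounded by $R$ on all of $\mP(l)$.

\begin{definition}
\label{def:mc}
A predictor $f$ is $(d,\mK,\alpha)$-multicalibrated for $\mC,\D$ if for all
$w\in\mW(d,\mK,1)$, $c\in\mC\cup\{1\}$ and $j\in[l]$,
\begin{equation}
\label{eq:mc}
 \Bigl|\E_\D\bigl[w(f(\x))\,c(\x)\,(\ind{\y=j}-f_j(\x))\bigr]\Bigr|\le\alpha .
\end{equation}
We omit $\mK$ when it has a single cell.
\end{definition}

The expectation is linear in $c$. Hence all our upper bounds also hold against
the convex hull of $\pm\mC\cup\{\pm1\}$.

In \cite{GKRSW}, a partition $\{S_i\}$ of $\X$ is $\alpha$-approximately
multicalibrated if
$\sum_i\D(S_i)\,|\Cov[c(\x),\ind{\y=j}\mid S_i]|\le\alpha$ for all $c$ and $j$.
Its canonical predictor outputs the label distribution $P_i$ of $S_i$. For that
predictor, the expectation in \eqref{eq:mc} equals
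$\sum_i\D(S_i)w(P_i)\Cov[c(\x),\ind{\y=j}\mid S_i]$. So it is
$(d,\alpha)$-multicalibrated for every $d$. It is also \emph{calibrated}: the law
of $\y$ given $f(\x)$ is $f(\x)$.

\subsection{Certificates}

\begin{definition}
An $\eta$-certificate for a loss $\ell$ and a post-processing $k$ is a collection
of functions $u_j,g_j:\mP(l)\to\R$ such that, for all $p\in\mP(l)$ and
$t\in[-1,1]$,
\begin{align}
 \ell(j,k(p))-\ell(j,t)&\le u_j(p)-g_j(p)\,t\quad\text{for all }j\in[l],
 \label{eq:a}\\
 \sum_jp_j\bigl(u_j(p)-g_j(p)\,t\bigr)&\le\eta. \label{eq:b}
\end{align}
\end{definition}

\begin{lemma}
\label{lem:cert}
Suppose $(\ell,k)$ has an $\eta$-certificate, each of whose functions is
uniformly within $\zeta$ of a member of $\mW(d,\mK,R)$. If $f$ is
$(d,\mK,\alpha)$-multicalibrated, then for all $c\in\mC$,
\[ \ell_\D(k\circ f)\le\ell_\D(c)+\eta+4\zeta+2lR\alpha . \]
If $f$ is also calibrated, the last term can be replaced by $lR\alpha$.
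\end{lemma}

\begin{proof}
Let $\tilde u_j,\tilde g_j$ be the approximations, evaluated at $f(\x)$. Then
\begin{align*}
 \ell_\D(k\circ f)-\ell_\D(c)
 &\le\E\Bigl[\sum_j\ind{\y=j}\,(\tilde u_j-\tilde g_jc(\x))\Bigr]+2\zeta\\
 &\le\E\Bigl[\sum_jf_j(\x)\,(\tilde u_j-\tilde g_jc(\x))\Bigr]+2\zeta+2lR\alpha
 \ \le\ \eta+4\zeta+2lR\alpha .
\end{align*}
The first step is \eqref{eq:a} and the last is \eqref{eq:b}. The middle step
applies \eqref{eq:mc} to each $\tilde u_j/R$ with the constant hypothesis, and to
each $\tilde g_j/R$ with $c$. If $f$ is calibrated, the first $l$ of these
applications lose nothing.
\end{proof}

\section{Omnipredictors for convex loss minimization}
\label{sec:main}

Throughout this section $\Y=[l]$.

\subsection{Post-processing with a random tilt}

Let $\ell\in\mL$ be continuously differentiable in $t$. Let $\xi$ have mean zero
and distribution function $\Psi$. Let $\bt=\bt(p,\xi)$ be the smallest minimizer
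of $\ell(p,t)-\xi t$ over $[-1,1]$, and put
\begin{equation}
\label{eq:tilt}
 k(p)=\E[\bt],\qquad g_j(p)=\E[\ell'(j,\bt)],\qquad u_j(p)=\E[\bt\,\ell'(j,\bt)].
\end{equation}

\begin{lemma}
\label{lem:tilt}
The functions $u_j,g_j$ are bounded by $1$ and form an $\E|\xi|$-certificate for
$(\ell,k)$. If $\ell$ is $\mu$-strongly convex, they form an
$(\E[\xi^2]/\mu)$-certificate. Each of them has the form
\begin{equation}
\label{eq:ridge}
 p\mapsto\phi(1)-\int_{-1}^1\Psi\bigl(\ell'(p,\theta)\bigr)\,d\phi(\theta),
\end{equation}
where $\phi$ is continuous, has total variation at most $4$, and does not depend
on $p$.
\end{lemma}

\begin{proof}
The functions are bounded by $1$ because $|\bt|\le1$ and $|\ell'|\le1$. By
Jensen's inequality and convexity,
\[
 \ell(j,k(p))-\ell(j,t)\le\E[\ell(j,\bt)-\ell(j,t)]\le\E[\ell'(j,\bt)(\bt-t)],
\]
which is \eqref{eq:a}. Optimality of $\bt$ gives
$(\ell'(p,\bt)-\xi)(\bt-t)\le0$ for all $t\in[-1,1]$. Hence
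\[
 \sum_jp_j(u_j(p)-g_j(p)t)=\E[\ell'(p,\bt)(\bt-t)]\le\E[\xi(\bt-t)]
 =\E[\xi\bt]\le\E|\xi| .
\]
Under strong convexity $|\bt(p,\xi)-\bt(p,0)|\le|\xi|/\mu$, so
$\E[\xi\bt]=\E[\xi(\bt-\bt(p,0))]\le\E[\xi^2]/\mu$.

For $\theta\in[-1,1)$, convexity shows that $\bt\le\theta$ exactly when
$\xi\le\ell'(p,\theta)$. So $\Pr[\bt\le\theta]=\Psi(\ell'(p,\theta))$. Any
continuous $\phi$ of bounded variation satisfies
$\phi(\bt)=\phi(1)-\int\ind{\bt\le\theta}\,d\phi(\theta)$, and taking
expectations gives \eqref{eq:ridge}. We apply this with
$\phi(\theta)=\ell'(j,\theta)$ and $\phi(\theta)=\theta\ell'(j,\theta)$. Since
$\ell'(j,\cdot)$ is monotone with values in $[-1,1]$, their variations are at
most $2$ and $4$.
\end{proof}

Taking $\phi(\theta)=\theta$ gives the explicit formula
$k(p)=1-\int_{-1}^1\Psi(\ell'(p,\theta))\,d\theta$. When $\Psi$ is the step
function, this is the best response used in \cite{GKRSW}.

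\subsection{Loss minimization through low-degree multicalibration}

\begin{theorem}
\label{thm:main}
Let $\D$ be a distribution on $\X\times[l]$, and let $f$ be
$(d,\alpha)$-multicalibrated for $\mC,\D$ with $d\ge1$. Then $f$ is an
$(\mL,\mC,\,2l\alpha+24/d)$-omnipredictor and an
$(\Lsc,\mC,\,2l\alpha+576/(\mu d^2))$-omnipredictor. The post-processing does not
depend on $f$, $\mC$ or $\D$. If $f$ is calibrated, $2l\alpha$ can be replaced by
$l\alpha$.
\end{theorem}

\begin{proof}
First let $\ell$ be continuously differentiable, and take $\xi$ from Lemma
\ref{lem:noise}. For each $\theta$, the function $\ell'(p,\theta)$ is linear in
$p$ and lies in $[-1,1]$, where $\Psi$ is a polynomial of degree at most $d$. By
\eqref{eq:ridge}, $u_j$ and $g_j$ are polynomials of degree at most $d$ on
$\mP(l)$, and they are bounded by $1$ there. Lemma \ref{lem:cert} with $R=1$ and
$\zeta=0$ proves the claims, with $23$ and $23^2$ in place of $24$ and $576$.

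For general $\ell$, apply this to $\E[\ell(j,(1-\kappa)t+\kappa U)]$, where $U$ is
uniform on $[-1,1]$. This loss is in $\mL$, is continuously differentiable, and
is within $2\kappa$ of $\ell$. It is $(1-\kappa)^2\mu$-strongly convex if
$\ell\in\Lsc$. For small $\kappa$ the slack in the constants absorbs the change.
\end{proof}

For the canonical predictor of an $\alpha$-approximately multicalibrated
partition, letting $d\to\infty$ gives error $l\alpha$. This is the bound of
\cite[Theorems 6.3 and 8.1]{GKRSW}. Taking instead $\alpha=\eps/4l$, and
$d=O(1/\eps)$ or $d=O(1/\sqrt\eps)$, and running the algorithm of Theorem
\ref{thm:algo}, we obtain the following.

\begin{corollary}
\label{cor:multi}
Given a weak agnostic learner for $\mC$, one can learn an
$(\mL,\mC,\eps)$-omnipredictor in time $l^{O(1/\eps)}$, and an
$(\Lsc,\mC,\eps)$-omnipredictor in time $l^{O(1/\sqrt\eps)}$.
\end{corollary}

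\subsection{Limits for omnipredictors from low degree}

\begin{lemma}
\label{lem:degree}
For every $d\ge1$ there are $\D$ and $\mC$ with two labels, and a calibrated
$(d,0)$-multicalibrated predictor, whose error as an omnipredictor for $\mL,\mC$
is $\Omega(1/d)$.
\end{lemma}

\begin{proof}
Take $z$ and $\chi=\chi(z)$ from (P3) with degree $d+2$. Draw $\sigma\in\{\pm1\}$
with $\E[\sigma\mid z]=z$. The point is $(z,\sigma)$ and its label is $\sigma$.
The predictor $f$ outputs the law of $\sigma$ given $z$, so it is calibrated.
With $\sgn(0)=1$, let $\mC$ consist of the single function
\begin{equation}
\label{eq:c}
 c=\tfrac13\bigl((1-\chi)\sgn(z)+\chi\sigma\bigr)\in[-1,1].
\end{equation}
If $\deg w\le d$, then
$\E[w(z)\,c\,(\sigma-z)]=\frac13\E[\chi\,w(z)(1-z^2)]=0$. So $f$ is
$(d,0)$-multicalibrated.

Consider the loss $|t-\sigma/3|$. Given $z$, the best fixed action has expected
loss $(1-|z|)/3$. The hypothesis $c$ has loss $0$ when $\chi=1$, and loss
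$\frac23|\sgn(z)-\sigma|$ when $\chi=-1$. Its expected loss given $z$ is
therefore $(1-\chi)(1-|z|)/3$. So $c$ beats every function of $z$ by at least
\begin{equation}
\label{eq:gap}
 \tfrac13\E[\chi\,(1-|z|)],
\end{equation}
which is $\Omega(1/d)$.
\end{proof}

\section{Omnipredictors in the real valued setting}
\label{sec:real}

\begin{theorem}
\label{thm:real}
Let $\D$ be a distribution on $\X\times[0,1]$ and let $M\ge3$ be an integer.
Given a weak agnostic learner for $\mC$, one can learn in time $\exp(\tO(M))$ a
single predictor that is an omnipredictor for $\mC$ with error
\[
 O\Bigl(\frac{\log M}{M^2}\Bigr)\text{ for }\Llip,\qquad
 O\Bigl(\frac{\log M}{M^3}\Bigr)\text{ for }\Lcvx,\qquad
 O\Bigl(\frac1{M^4}\Bigr)\text{ for }\Lreg .
\]
The post-processing depends only on the loss and on $M$.
\end{theorem}

We round labels to multiples of $M^{-4}$. This changes each loss in $\Llip$ by at
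most $M^{-4}$ and leaves $l=M^4+1$ labels. The proof then rests on two lemmas.
The first constructs the cells.

\begin{lemma}
\label{lem:cells}
There is an efficiently computable map $p\mapsto\hat p$ from $\mP(l)$ to itself,
taking $M^{O(M)}$ values, such that $|\E_p\phi-\E_{\hat p}\phi|\le3/M$ for every
$1$-Lipschitz $\phi:[0,1]\to\R$. If $\phi$ is also convex, the bound is $3/M^2$.
\end{lemma}

\begin{proof}
Take as knots the multiples of $1/M$ and the $(i/M)$-quantiles of $p$ for
$0<i<M$. There are at most $2M$ knots. The open interval between consecutive
knots has length at most $1/M$ and mass at most $1/M$.

Move the mass in each such interval to its endpoints, preserving its mean. This
changes $\E\phi$ by at most $1/M$. Now let $\phi$ be convex. If its slope
increases by $\Delta$ across an interval, then the chord exceeds $\phi$ there by
at most $\Delta/4M$. The increases sum to at most $2$, so the change in $\E\phi$
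is at most $1/2M^2$.

Next round the mass at each knot down to a multiple of $M^{-3}$, and put the
remainder at $0$. This changes $\E\phi$ by at most $2/M^2$, and the result is
$\hat p$. It has at most $2M$ atoms, each with $M^{O(1)}$ possible locations and
masses.
\end{proof}

Let $\mK$ be the partition of $\mP(l)$ by the value of $\hat p$. The second lemma
is the main step. It says that the degree needs to pay only for the accuracy that
the cell does not already provide.

\begin{lemma}
\label{lem:search}
Let $\ell\in\mL$ satisfy $|\ell(p,t)-\ell(\hat p,t)|\le\delta$ for all $p$ and
$t$, and let $0<\gamma\le\min(\delta,1/3)$. Then there is a post-processing with
an $O(\gamma\log(1/\gamma))$-certificate whose functions are within $O(\gamma)$
of $\mW(d,\mK,R)$, where
\[ d=O\bigl((\delta/\gamma)\log^3(1/\gamma)\bigr),\qquad R=(1/\gamma)^{O(d)} . \]
\end{lemma}

\begin{proof}
Extend the loss to $t\in[-4,4]$ by $\ell(j,t)=\ell(j,\clip t)+|t-\clip t|$. It
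remains convex and $1$-Lipschitz, and it still satisfies the hypothesis. Let
$\ell^*(p)=\min_t\ell(p,t)$, which is attained in $[-1,1]$. Let
$N=\lceil\log_{3/2}(5/\gamma)\rceil$.

\medskip\noindent{\bf A search that compares values.}
A \emph{comparison} is a function $z(p)=\ell(p,t)-\ell(p,t')-\tau$ with
$t,t'\in[-4,4]$ and $\tau\in\{0,4\gamma\}$. It is affine in $p$, and $|z|\le10$
on $\mP(l)$. The answer ``high'' is \emph{valid} for $p$ if $z(p)\ge-\gamma$, and
the answer ``low'' is valid if $z(p)\le\gamma$. We describe a decision tree that
makes $3N$ comparisons. Each leaf names points $t_-<t_0<t_+$ with $t_0\in[-1,1]$.
A leaf is valid for $p$ if all the answers leading to it are. We will show that
at a valid leaf
\begin{equation}
\label{eq:leaf}
 \ell(p,t_0)\le\ell^*(p)+(N+1)\gamma,\qquad
 3\gamma\le\ell(p,t_\pm)-\ell(p,t_0)\le6\gamma .
\end{equation}

To find $t_0$, run $N$ steps of ternary search on $[-1,1]$. If $t_1<t_2$ trisect
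the current interval, make the comparison $\ell(p,t_2)-\ell(p,t_1)$. Discard the
right third on ``high'' and the left third on ``low''. After a valid ``high'',
convexity gives $\ell(p,t)\ge\ell(p,t_2)-\gamma$ on the discarded third, and
``low'' is symmetric. So each step raises the minimum over the interval by at
most $\gamma$. The final interval has length at most $\gamma$, and we let $t_0$
be its left endpoint.

To find $t_+$, run $N$ steps of bisection on $[t_0,4]$, making the comparison
$\ell(p,t)-\ell(p,t_0)-4\gamma$ at the midpoint $t$. Keep the left half on
``high'' and the right half on ``low''. Under valid answers,
$\ell(p,\cdot)-\ell(p,t_0)$ stays at most $5\gamma$ at the left endpoint and at
least $3\gamma$ at the right endpoint. This holds at the start because
$\ell(p,4)=\ell(p,1)+3\ge\ell(p,t_0)+1$. The final interval has length at most
$\gamma$, and we let $t_+$ be its right endpoint. We find $t_-$ symmetrically.
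This proves \eqref{eq:leaf}.

\medskip\noindent{\bf A flat lower bound at each leaf.}
Let $L_j^\pm(t)$ be the average of the tangent
$\ell(j,\theta)+\ell'(j,\theta)(t-\theta)$ over $\theta$ uniform between $t_0$
and $t_\pm$. It is an affine function of $t$ that lies below $\ell(j,\cdot)$. Its
slope is $(\ell(j,t_\pm)-\ell(j,t_0))/(t_\pm-t_0)\in[-1,1]$, and integration by
parts gives
\begin{equation}
\label{eq:parts}
 L_j^\pm(t_0)=2\E_\theta[\ell(j,\theta)]-\ell(j,t_\pm).
\end{equation}
Since $|t_\pm-t_0|\le5$, the Lipschitz property gives
$|\ell(j,t_0)-L_j^\pm(t)|\le7$ for $t\in[-1,1]$, at every leaf.

Let $z_\pm(p)$ be the slope of $\sum_jp_jL_j^\pm$. It is linear in $p$. At a
valid leaf, \eqref{eq:leaf} gives $z_-<0<z_+$ and
\[
 Z/2\le z_+-z_-\le Z,\qquad\text{where}\quad
 Z=\frac{6\gamma}{t_+-t_0}+\frac{6\gamma}{t_0-t_-}\ge2\gamma .
\]
The number $Z$ depends only on the leaf. Set $\lambda=-z_-/(z_+-z_-)$ if the leaf
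is valid for $p$, and $\lambda=0$ otherwise. Let
$L_j=\lambda L_j^++(1-\lambda)L_j^-$. In both cases $\lambda\in[0,1]$, so
$L_j\le\ell(j,\cdot)$.

At a valid leaf, $\sum_jp_jL_j$ has slope zero. By \eqref{eq:leaf} and
\eqref{eq:parts} its value is at least $\ell^*(p)-(N+7)\gamma$. Hence for all $t$,
\begin{equation}
\label{eq:flat}
 \sum_jp_j\bigl(\ell(j,t_0)-L_j(t)\bigr)\le(2N+8)\gamma .
\end{equation}

\medskip\noindent{\bf Answering comparisons with polynomials.}
Let $\kappa=\gamma(\gamma/2)^N/3N$, so that
$\log(1/\kappa)=O(\log^2(1/\gamma))$. Lemma \ref{lem:noise} with degree
$O(\delta/\gamma)$ gives a variable $\xi$ with
$\Pr[|\xi|\ge\gamma/4\delta]\le1/3$. For $s\in[-1,1]$, let $\Psi^*(s)$ be the
probability that the majority of $O(\log(1/\kappa))$ independent copies of $\xi$
are at most $s$. Then $\Psi^*:[-1,1]\to[0,1]$ is a polynomial of degree
$O((\delta/\gamma)\log^2(1/\gamma))$. By a Chernoff bound, it is at least
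$1-\kappa$ for $s\ge\gamma/4\delta$ and at most $\kappa$ for
$s\le-\gamma/4\delta$.

Every comparison satisfies $|z(p)-z(\hat p)|\le2\delta$. If $|z(\hat p)|>2\delta$,
we answer according to the sign of $z(\hat p)$, which is valid. Otherwise
$|z(p)|\le4\delta$, and we answer ``high'' with probability
$\Psi^*(z(p)/4\delta)$. Each answer is invalid with probability at most $\kappa$.
With expectations over the random leaf, define
\[
 k(p)=\E[t_0],\qquad u_j(p)-g_j(p)\,t=\E[\ell(j,t_0)-L_j(t)] .
\]
Jensen's inequality and $L_j\le\ell(j,\cdot)$ give \eqref{eq:a}. By
\eqref{eq:flat}, \eqref{eq:b} holds with
$\eta=(2N+8)\gamma+21N\kappa=O(\gamma\log(1/\gamma))$.

\medskip\noindent{\bf Removing the division.}
On a fixed cell, the probability of each leaf is a polynomial in $p$. It remains
to replace $\lambda$, at every leaf, by the polynomial
\[
 \tilde\lambda=-\frac{z_-}{Z}\sum_{i=0}^{N-1}\Bigl(1-\frac{z_+-z_-}{Z}\Bigr)^i .
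\]
At a valid leaf $|\tilde\lambda-\lambda|\le2^{-N}\le\gamma$. At every leaf, and
on all of $\mP(l)$, we have $|\tilde\lambda|\le(2/\gamma)^N$. So
$\E|\tilde\lambda-\lambda|\le\gamma+3N\kappa(2/\gamma)^N=2\gamma$. Both
coefficients of $L_j^+-L_j^-$ are $O(1)$, so the replacement changes $u_j$ and
$g_j$ by $O(\gamma)$.

On a cell, each new function is a sum over $2^{3N}$ leaves. Each term is a
product of at most $3N$ factors $\Psi^*(z/4\delta)$ or $1-\Psi^*(z/4\delta)$, and
one factor that is affine in $\tilde\lambda$ with coefficients $O(1)$. This gives
the stated degree. Since $|z/4\delta|\le3/\gamma$ on all of $\mP(l)$, fact (P1)
gives the stated bound $R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:real}]
For $\ell\in\Llip$, apply Lemma \ref{lem:search} with $\delta=3/M$. For
$\ell\in\Lcvx$, apply it with $\delta=3/M^2$. Lemma \ref{lem:cells} supplies the
hypothesis, and in both cases we take $\gamma=\delta/M$.

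For $\ell\in\Lreg$, let $\delta=3/M$ and apply Lemma \ref{lem:tilt} with the
logistic distribution $\Psi(z)=1/(1+e^{-Mz/\delta})$. Then
$\E[\xi^2]=O(M^{-4})$. Lemma \ref{lem:cells}, applied to $\ell'(\cdot,\theta)$,
gives $\ell'(p,\theta)=\ell'(\hat p,\theta)+\delta s$ with $s\in[-1,1]$. On a
fixed cell, $s$ is an affine function of $p$, and this affine function is bounded
by $M$ on all of $\mP(l)$. The map $s\mapsto\Psi(\ell'(\hat p,\theta)+\delta s)$
is analytic and bounded by $1$ on the strip $|\mathrm{Im}\,s|\le1/M$, because the
exponential has positive real part there. By (P2) with $r=1+1/M$, its Chebyshev
truncation of degree $O(M\log M)$ has error at most $M^{-4}$. Substituting in
\eqref{eq:ridge} and using (P1), we get an $O(M^{-4})$-certificate whose functions
are within $4M^{-4}$ of $\mW(d,\mK,M^{O(d)})$, with $d=O(M\log M)$.

One choice of $d=O(M\log^3M)$ and $R=M^{O(d)}$ serves all three cases. Learn a
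$(d,\mK,\alpha)$-multicalibrated predictor with $\alpha=1/(lRM^4)$. By Theorem
\ref{thm:algo} this takes time $\exp(O(M\log^4M))$. Lemma \ref{lem:cert} gives
the stated errors.
\end{proof}

\section{Limits for omnipredictors from weak learning}
\label{sec:lower}

We prove the lower bounds against an oracle that approximately maximizes
correlation over $\mC$.

\begin{definition}
\label{def:bb}
An $(n,Q,\tau)$ black-box learner knows the finite domain $\X$, receives $n$
samples from $\D$, and makes at most $Q$ adaptive calls to an oracle. A call
consists of functions $r:\X\times\Y\to[-1,1]$ and $\rho:\X\to\R$ with
$\sum_x|\rho(x)|\le1$. The oracle returns the full table of some $c\in\mC$ that
maximizes
\[ \Lambda(c)=\E_\D[c(\x)r(\x,\y)]+\sum_x\rho(x)c(x) \]
up to an additive $\tau$. The learner has no other access to $\mC$, and may use
unlimited computation. Its predictor takes at most $V$ values, where $V$ is any
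number independent of $\X$. Its \emph{cost} is $\max(n,Q,1/\tau)$.
\end{definition}

The first term of $\Lambda$ covers running a weak learner on a relabeled or
filtered version of $\D$. The second covers running it on an explicit
distribution, such as a reweighted sample. Covariance is linear in $c$, and
thresholding the returned $c$ gives a Boolean hypothesis. So the algorithms of
\cite{GKRSW} and of this paper fit the model, with cost polynomial in their
running time. The bound $V$ says that predictions have bounded precision. Without
it, $f(x)$ could simply encode $x$.

\begin{theorem}
\label{thm:lower}
Let $\eps$ be sufficiently small. Suppose a black-box learner outputs an
omnipredictor with error $\eps$ with probability at least $1/2$, for every
$\X,\D,\mC$ and every oracle as above.
\begin{enumerate}
\item For $\Y=[l]$ with $l\ge1/\eps$, its cost is $l^{\Omega(\eps^{-2/3})}$ for
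$\mL$ and $l^{\Omega(\eps^{-1/2})}$ for $\Lsc$.
\item For $\Y=[0,1]$, its cost is $\exp(\Omega(\eps^{-2/5}))$ for $\Llip$,
$\exp(\Omega(\eps^{-2/7}))$ for $\Lcvx$, and $\exp(\Omega(\eps^{-1/4}))$ for
$\Lreg$.
\end{enumerate}
\end{theorem}

\subsection{Convex losses can use a parity}

Let $s\ge4$ be even. Let $\sigma\in\{\pm1\}^s$ and $I\in[s]$ be independent and
uniform. Put $z=\frac1s\sum_i\sigma_i$ and $\chi=\prod_i\sigma_i$. Note that $z$
determines $\chi$.

\begin{definition}
A \emph{gadget with gap $\Gamma>0$} consists of convex $1$-Lipschitz functions
$\phi_{+1},\phi_{-1}$ on $[-1,1]$, a function $a$, and a number
$\kappa\in[-1,1]$, such that $A=a(z)+\kappa\chi\,(\sigma_I-z)$ always lies in
$[-1,1]$ and
\[
 \E[\phi_{\sigma_I}(A)]\le\E_\sigma\Bigl[\min_t\E_I[\phi_{\sigma_I}(t)]\Bigr]-\Gamma .
\]
\end{definition}

Since $a(z)=\E[A\mid\sigma]$, it also lies in $[-1,1]$.

\begin{lemma}
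\label{lem:gadgets}
\begin{enumerate}
\item[(i)] The functions $\phi_b(t)=|t-b/3|$ admit a gadget with gap $s^{-3/2}/5$.
\item[(ii)] For $0<h\le1$, let
\[
 w(t)=1+\frac1{10s}\cos\Bigl(\frac{\pi s}2\bigl(1-\clip(t/h)\bigr)\Bigr),\qquad
 \phi_b(t)=\frac13\int_0^t(\theta-hb)\,w(\theta)\,d\theta .
\]
These functions are $\frac15$-strongly convex and admit a gadget with gap
$h^2/(1200s^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $A$ be the function in \eqref{eq:c}, with $\sigma_I$ in place of $\sigma$
and with $\pm\chi$ in place of $\chi$. It has the required form, with
$\kappa=\pm1/3$. By \eqref{eq:gap} and $\E[\chi]=0$, one choice of sign gives gap
$\frac13|\E[\chi|z|]|$. Let $S=\sum_{i\ge3}\sigma_i$, which is even. Then
\[
 \E_{\sigma_1,\sigma_2}\bigl[\sigma_1\sigma_2\,|S+\sigma_1+\sigma_2|\bigr]
 =\tfrac14\bigl(|S+2|+|S-2|-2|S|\bigr)=\ind{S=0}.
\]
The product $\prod_{i\ge3}\sigma_i$ is constant on the event $S=0$. So
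$|\E[\chi|z|]|=\Pr[S=0]/s\ge1/(s\sqrt{2s})$, and the gap is at least $s^{-3/2}/5$.

(ii) We have $|w-1|\le1/40$. Also $|(t-hb)w'(t)|\le\pi/10$ almost everywhere,
since $w'$ vanishes for $|t|>h$. Hence $|\phi_b'|\le1$, and
$1/5\le\phi_b''\le1/2$ almost everywhere. The derivative of
$\E_I[\phi_{\sigma_I}(t)]$ is $(t-hz)w(t)/3$, so the minimizer is $hz$. At that
point $w(hz)=1+\chi/10s$.

Take $a(z)=hz$ and $\kappa=h/15s$. If $|z|=1$ then $A=hz$. Otherwise
$|z|\le1-2/s$. In both cases $|A|\le1$. We have
$\E_I[(\sigma_I-z)^2]=1-z^2$, and $\E[\chi(1-z^2)]=0$ because $s>2$. Expanding
around $hz$ gives
\begin{align*}
 \E[\phi_{\sigma_I}(A)-\phi_{\sigma_I}(hz)]
 &\le-\frac{h\kappa}3\E[\chi\,w(hz)(1-z^2)]+\frac{\kappa^2}4\E[1-z^2]\\
 &=\Bigl(1-\frac1s\Bigr)\Bigl(-\frac{h\kappa}{30s}+\frac{\kappa^2}4\Bigr)
 \le-\frac{h^2}{1200s^2}. \qedhere
\end{align*}
\end{proof}

\subsection{Hiding the parity from the learner}

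Let $m\ge2$, and take the label set $[s]\times[m]\times\{\pm1\}$. For
$u\in\{\pm1\}^{s\times m}$, give the label $(i,j,b)$ the sign
$v_u(i,j,b)=b\,u_{ij}$. A gadget defines the losses
$\ell_u(y,t)=\phi_{v_u(y)}(t)$.

\begin{lemma}
\label{lem:plant}
Fix a gadget with gap $\Gamma$ and an $(n,Q,\tau)$ black-box learner with $Q\ge1$
and
\[ \max(sn^2,\,Q/\tau^2)\le m^{s-1}/1000 . \]
There are $\X,\D,\mC$ and an oracle for which, with probability at least $0.9$,
the output is not an $(\{\ell_u\}_u,\mC,\Gamma/2)$-omnipredictor.
\end{lemma}

\begin{proof}
{\bf The instance.}
Let $\X=[m]^s\times\{\pm1\}^s\times[N]$ with the uniform distribution, and write
$x=(\vec\jmath,\vec b,\iota)$. Below, $o(1)$ refers to $N\to\infty$ with all
other parameters fixed. Choose $I(x)\in[s]$ independently and uniformly for each
$x$. Under $\D$, the label of $x$ is $y(x)=(i,j_i,b_i)$ with $i=I(x)$. Let
$\bar\D$ be the distribution in which $i$ is drawn afresh for every example.

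For each $u$, put $\sigma_i=b_iu_{ij_i}$. For uniform $x$, the vector $\sigma$ is
uniform. Define $z$ and $\chi$ from $\sigma$, and let $a_u(x)=a(z)$ and
\begin{equation}
\label{eq:e}
 e_u(x)=\chi\,(\sigma_{I(x)}-z)
 =\sum_{i=1}^s\Bigl(\ind{I(x)=i}-\frac1s\Bigr)\prod_{i'\ne i}b_{i'}u_{i'j_{i'}} .
\end{equation}
Let $P=\lceil1000Q/\tau^2\rceil$. A \emph{decoy} is a function $\X\to[-1,1]$ that
differs from some $a_u$ on at most $P$ points. Choose $u^*$ uniformly and
independently. The class $\mC$ consists of the decoys and
$c^*=a_{u^*}+\kappa e_{u^*}$.

\medskip\noindent{\bf A simulated run.}
Let $\bar\Lambda$ be $\Lambda$ with $\bar\D$ in place of $\D$. Answer each call
with a decoy that maximizes $\bar\Lambda$ among decoys, using a fixed rule for
ties. The calls and the output $f$ are then determined by the sample and the
learner's coins. Condition on these. Then $u^*$ and the values of $I$ outside the
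sample are still independent and uniform.

The probability that two samples have vectors $\vec\jmath$ agreeing in at least
$s-1$ positions is at most $n^2sm^{1-s}\le0.001$. Assume this does not happen.

\medskip\noindent{\bf The answers are legal.}
Fix a call and a vector $u$. The difference $\Lambda(a_u)-\bar\Lambda(a_u)$ is an
average of $|\X|$ bounded terms. All but at most $n$ of them are independent with
mean zero. Changing $a_u$ on $P$ points changes the difference by $O(P/|\X|)$. By
Chebyshev's inequality and a union bound, with probability $1-o(1)$ we have
$|\Lambda(c)-\bar\Lambda(c)|\le\tau/4$ for all calls and all decoys $c$. In that
case each answer is within $\tau/2$ of the best decoy under $\Lambda$.

It remains to compare $c^*$ with the decoys. Fix a call, and let
$H=\{x:|\rho(x)|\ge1/P\}$, so that $|H|\le P$. Let $c'$ be the decoy that equals
$c^*$ on $H$ and $a_{u^*}$ elsewhere. Then
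$\Lambda(c^*)-\Lambda(c')=\kappa(E_1+E_2+E_3)$, where
\[ E_1=\frac1{|\X|}\sum_{x\notin H}r(x,y(x))\,e_{u^*}(x), \]
and $E_2$ and $E_3$ are the sums of $\rho(x)e_{u^*}(x)$ over the sampled and the
unsampled points outside $H$. Note that $\sum_{x\notin H}\rho(x)^2\le1/P$.
\begin{itemize}
\item Fix all of $I$, and expand $E_1$ in parities of $u^*$ using \eqref{eq:e}. A
given parity occurs for at most an $m^{1-s}$ fraction of the points, so its
coefficient is at most $m^{1-s}$ in absolute value. The absolute values of the
coefficients sum to at most $2$. By Parseval, $\E[E_1^2]\le2m^{1-s}$.
\item Distinct sampled points involve disjoint collections of parities. So the
variables $e_{u^*}(x)$ for these points are orthogonal, and each has second
moment at most $1$. Hence $\E[E_2^2]\le1/P$.
\item Fix $u^*$. For unsampled points, the variables $e_{u^*}(x)$ are
independent, with mean zero and variance at most $1$. Hence $\E[E_3^2]\le1/P$.
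\end{itemize}
Therefore
\[
 \E[(\Lambda(c^*)-\Lambda(c'))^2]\le6\,(m^{1-s}+1/P)\le\frac{12\tau^2}{1000Q}.
\]
By Markov's inequality and a union bound, $\Lambda(c^*)\le\Lambda(c')+\tau/2$
holds for all calls, except with probability $0.048$. When both events hold,
every simulated answer is legal.

\medskip\noindent{\bf The output fails.}
The tuple $(\vec\jmath,\vec b,f(x),y)$ takes a number of values that is bounded
independently of $N$. By Chebyshev's inequality again, with probability $1-o(1)$
its laws under $\D$ and $\bar\D$ are $o(1)$ apart in total variation. Let
$\ell=\ell_{u^*}$, which is bounded. Simultaneously for all post-processings $k$,
\[
 \ell_\D(k\circ f)\ge\ell_{\bar\D}(k\circ f)-o(1)
 \ge\E_\sigma\Bigl[\min_t\E_I[\phi_{\sigma_I}(t)]\Bigr]-o(1).
\]
The loss of $c^*$ at $x$ is a function of $(\vec\jmath,\vec b,y(x))$, so
$\ell_\D(c^*)=\E[\phi_{\sigma_I}(A)]+o(1)$. For large $N$, the hypothesis $c^*$
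beats every $k\circ f$ by more than $\Gamma/2$.

So for large $N$ the simulated run is legal and fails with probability at least
$0.9$. By averaging, this holds for some fixed $u^*$ and $I$. The required oracle
gives the simulated answer when it is legal, and an exact maximizer otherwise.
\end{proof}

On any $q$ points, with any thresholds, this class realizes at most
$1+2^{sm}\sum_{i\le P}\binom qi$ sign patterns. Its pseudo-dimension is therefore
$O(sm+Q/\tau^2)$. So the lemma also applies to learners that draw a number of
samples polynomial in the pseudo-dimension.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For part 1, use gadget (i) for $\mL$, and gadget (ii) with $h=1$ for $\Lsc$. Let
$s$ be the largest even number for which the gap is at least $2\eps$. Then
$s=\Theta(\eps^{-2/3})$ or $s=\Theta(\eps^{-1/2})$, and in both cases
$s\le l^{2/3}/4$. Take $m=\lfloor l/2s\rfloor\ge l^{1/3}$, and give unused labels
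the loss $\phi_{+1}$. By Lemma \ref{lem:plant} the cost is $l^{\Omega(s)}$.

For part 2, take $m=2$ and place the $l=4s$ labels at $1/l,2/l,\dots,1$. Extend
$v_u$ to $[0,1]$ by linear interpolation, keeping it constant on $[0,1/l]$. The
extension is $2l$-Lipschitz. Extend the losses by
\[
 \ell_u(y,t)=\frac{1+v_u(y)}2\,\phi_{+1}(t)+\frac{1-v_u(y)}2\,\phi_{-1}(t).
\]
With gadget (i), $\ell_u$ is piecewise linear and $l$-Lipschitz in $y$, so its
slope drops by at most $2l$ at each label. Hence
\[
 \frac{\ell_u}l\in\Llip,\qquad
 \frac1{2l^2}\Bigl(\ell_u+l\sum_{j=1}^l\Bigl|y-\frac jl\Bigr|\Bigr)\in\Lcvx .
\]
The added sum does not depend on the action. So the gap becomes $\Omega(s^{-5/2})$
in the first case and $\Omega(s^{-7/2})$ in the second.

With gadget (ii) and $h=1/l$, the derivative
$\ell_u'(y,t)=(t-hv_u(y))w(t)/3$ is $1$-Lipschitz in $y$. Since $\ell_u(y,0)=0$,
so is $\ell_u$. Thus $\ell_u\in\Lreg$, and the gap is $\Omega(s^{-4})$.

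In each case take the largest even $s$ for which the gap is at least $2\eps$.
Lemma \ref{lem:plant} gives cost $2^{\Omega(s)}$.
\end{proof}

\section{Computing low-degree multicalibrated predictors}
\label{sec:algo}

The algorithm is the usual boosting procedure \cite{HKRR,GKSZ}. We include the
analysis to account for the cells and for our normalization of polynomials.

\begin{theorem}
\label{thm:algo}
Let $d\ge1$, and suppose the cell of a given $p$ can be found efficiently. Given
a weak agnostic learner for $\mC$, one can learn a
$(d,\mK,\alpha)$-multicalibrated predictor with high probability, using
$(|\mK|\,l^d/\alpha)^{O(1)}$ time and samples. Every call to the weak learner
uses the original marginal distribution on $\X$.
\end{theorem}

\begin{proof}
Take a polynomial of degree at most $d$ that is bounded by $1$ on $\mP(l)$. On
$\mP(l)$ it agrees with a homogeneous polynomial $F$ of degree $d$. Let $e_j$
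denote the $j$th unit vector. By polarization,
\[
 F(p)=\sum_{j_1,\dots,j_d}A_{j_1\dots j_d}\,p_{j_1}\cdots p_{j_d},\qquad
 A_{j_1\dots j_d}=\frac1{d!}\sum_{S\subseteq[d]}(-1)^{d-|S|}
 F\Bigl(\sum_{i\in S}e_{j_i}\Bigr).
\]
Thus $|A_{j_1\dots j_d}|\le2^dd^d/d!\le6^d$. It therefore suffices to satisfy
\eqref{eq:mc} with error $\beta=\alpha/(|\mK|(6l)^d)$ for the weights
$w(p)=\pm\ind{p\in K}\,p_{j_1}\cdots p_{j_d}$, where $K\in\mK$.

Let $\omega=\omega(\beta/4)$, and start from the uniform prediction. In each
round, for each such $w$ and each $j$, let
\[ r=w(f(\x))\,(\ind{\y=j}-f_j(\x))\in[-1,1]. \]
Run the weak learner with parameter $\beta/4$ on Bernoulli labels $\y'$ of mean
$(1+r)/2$, and let $c'$ be its output.

Suppose $\E[cr]>\beta$ for some $c\in\mC\cup\{1\}$. We claim that
$\E[hr]\ge\omega$ for some $h\in\{1,-1,c'\}$. This is clear if
$|\E r|\ge\omega$. Otherwise $c\in\mC$ and
$\Cov[c,\y']=\Cov[c,r]/2\ge\beta/4$. Then $\Cov[c',r]\ge2\omega$, and so
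$\E[c'r]\ge\omega$.

Estimate each $\E[hr]$ to within $\omega/4$ from fresh samples. If no estimate
reaches $3\omega/4$, then $f$ has the required property and we stop. Otherwise
some choice has $\E[hr]\ge\omega/2$. Replace $f(x)$ by the Euclidean projection
onto $\mP(l)$ of
\[ f(x)+\tfrac\omega2\,h(x)\,w(f(x))\,e_j . \]
This lowers $\E\|e_\y-f(\x)\|_2^2$ by at least $\omega^2/4$. To keep the
precision bounded, round the result to a fixed finite grid in $\mP(l)$, moving it
by at most $\omega^2/24$. This raises the potential by at most $\omega^2/8$. The
potential starts below $1$ and is nonnegative, so there are at most $8/\omega^2$
updates. The predictor is evaluated by replaying them.
\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:noise}}
\label{app}

Let $n$ be the largest odd integer with $4n-3\le d$. Then $d\le4n+4\le8n$. Let
$T_n$ be the Chebyshev polynomial, and give $\xi$ a density on $[-1,1]$
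proportional to $(T_n(x)/x)^4$. This is an even polynomial of degree $4n-4$, so
the distribution function has degree $4n-3\le d$.

For odd $n$ we have $|T_n(x)|=|\sin(n\arcsin x)|$. Hence
$|T_n(x)|\le\min(1,n|x|)$ on $[-1,1]$, and $|T_n(x)|\ge2n|x|/\pi$ for
$|x|\le1/n$. It follows that
\[
 \int_{-1}^1\Bigl(\frac{T_n(x)}x\Bigr)^4dx\ge\frac{32n^3}{\pi^4}
\]
and
\[
 \int_{-1}^1x^2\Bigl(\frac{T_n(x)}x\Bigr)^4dx
 \le2\int_0^{1/n}n^4x^2\,dx+2\int_{1/n}^\infty\frac{dx}{x^2}=\frac{8n}3 .
\]
So $\E[\xi^2]\le\pi^4/(12n^2)\le(23/d)^2$. \qed

\end{document}
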